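# The Minimax Cost of Distributionally Robust Decisions from Projection Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust decision can be much cheaper to learn than a risk-neutral one. We determine, up to absolute constants, how many scalar Gaussian projections are needed to minimize a mean-plus-standard-deviation risk to accuracy $\epsilon$ in dimension $M$. For convex decision sets and adaptively chosen projections, the answer is

$$M^3\log\Big(1+\frac1{M\epsilon^2}\Big)+\frac{M^2}{\epsilon}+\frac1{\epsilon^2}.$$

Its order never exceeds the risk-neutral cost $M^2/\epsilon^2$, and it is free of dimension at high accuracy. Both convexity and adaptivity are necessary. General decision sets cost $M^3/\epsilon^2$, as much as estimating every risk. Fixed designs cost $M^3/\epsilon^4$, even on a Euclidean ball. The lower bounds hold for every query set, while the upper bounds let the learner choose any direction.

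## 1 Introduction

Suppose that each trial reveals one linear projection of a fresh Gaussian vector with unknown mean and covariance. The experimenter wants the decision that minimizes the mean plus a multiple of the standard deviation of its loss. Ahadi and Paynabar [1] show that such data can determine the decision while leaving the covariance and the individual risks undetermined. They also give a sound finite-sample certificate.

Their analysis leaves the statistical cost open. Their sufficient budgets and information bounds do not match, and the dependence on dimension is unknown. Their rate excludes vanishing decision variances. They also found no reliable benefit from adaptive sampling.

We ask how much cheaper a robust decision is than the moments that define it. When projections can be chosen freely, we answer this up to absolute constants. Table 1 gives the results for unit risk weight.

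**Table 1.** Minimax number of observations. Every entry is both an upper and a lower bound.

| Decision set | Adaptive design | Fixed design |
|---|---|---|
| Convex | $M^3\log\big(1+\frac1{M\epsilon^2}\big)+\frac{M^2}\epsilon+\frac1{\epsilon^2}$ | $M^3/\epsilon^4$ |
| Arbitrary | $M^3/\epsilon^2$ | $M^3/\epsilon^4$ |

The main result is the upper-left entry. It arises because one covariance matrix determines both the observation noise and the curvature of the risk. Every noisy direction is curved, except for the ray through the current decision. Only one direction therefore needs slow estimation. The logarithmic term is the cost of learning enough about the covariance to use this fact, and we prove that this cost cannot be avoided.

## 2 Related work

The criterion comes from the moment ambiguity set of Delage and Ye [2], through the reduction in [1]. Weltz et al. [3] use the same observation law with a mean objective. They estimate the variances of $K$ decisions at rate $\sqrt{M^2\log K/n}$. Theorem 2 shows that this rate can be necessary just to select the smallest variance. Ezer et al. [4] and Du et al. [5] study cumulative regret in related models, with mean and mean-variance objectives respectively. Maiti et al. [6] study adaptivity in risk-neutral identification. Azizyan et al. [7] estimate a whole covariance from random projections.

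Replication gives unbiased estimates of the risk, so general bandit convex optimization applies. Its $\widetilde O(M^{3/2}\sqrt n)$ regret bounds [8] correspond to $\widetilde O(M^3/\epsilon^2)$ observations. Rajaraman and Han [9] prove that general convex losses require order $M^{5/2}/\epsilon^2$ observations for small $\epsilon$. No bound valid for all convex losses can therefore give our rate. Shamir [10] obtains $M^2/\epsilon$ for strongly convex quadratics. Our risk is not strongly convex and need not be smooth.

Our main lower bound borrows two ideas from [9]: a hidden linear map, and anticoncentration through posterior Fisher information. Here the noise itself shrinks as the map is learned. We handle this with a Hardy-type inequality and a log-determinant potential.

Several other ingredients have precedents. Our whitening step follows the recursive preconditioning of Kamath et al. [11]. The descent uses an accumulated curvature metric [12] and linearly weighted averaging [13]. Simchowitz et al. [14] mask a spike by a Wigner matrix to prove query lower bounds. Lemma 2 is a construction of Bernoulli-factory type [15]. An adaptivity gap caused by small eigenvalues also occurs in quantum tomography [16].

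## 3 Model and objective

We identify a decision with its feature vector in a known nonempty compact set $\mathcal X\subset\mathbb R^M$. In round $t$ the learner selects $q_t\in\mathbb R^M$ and sees $y_t=q_t^\top\xi^{(t)}$, where the $\xi^{(t)}$ are independent $\mathcal N(\mu,\Sigma)$ vectors. For a known weight $c\in[0,1]$, put

$$\sigma(x)=\sqrt{x^\top\Sigma x},\qquad R(x)=\mu^\top x+c\,\sigma(x).$$

Let $x^\star$ minimize $R$ over $\mathcal X$, and write $R^\star=R(x^\star)$. The model class fixes only the scale:

$$\Theta(\mathcal X)=\{(\mu,\Sigma):\ \Sigma\succeq0,\ |\mu^\top x|\le1\text{ and }\sigma(x)\le1\text{ for all }x\in\mathcal X\}.$$

A rule is *$\epsilon$-accurate* if, for every model in this class, it returns $\widehat x\in\mathcal X$ with $R(\widehat x)\le R^\star+\epsilon$ with probability at least $3/4$. An unresolved output counts as a failure. Repeating a rule $O(\log(1/\delta))$ times, and evaluating each output with $O(\epsilon^{-2}\log(1/\delta))$ observations, gives accuracy $2\epsilon$ with confidence $1-\delta$.

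Let $N_{\rm all}$ be the least budget at which every $\mathcal X$ admits an $\epsilon$-accurate rule. Define $N_{\rm cvx}$ in the same way for convex $\mathcal X$. A superscript "fix" restricts the rule to possibly random queries chosen before any response is seen.

Convex sets include randomization over finitely many decisions, a device studied in robust optimization by Delage et al. [17]. Indeed, a decision drawn from $p$ independently of $\xi$ has worst-case expected loss $R(\mathbb E_p x)$.

The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. Norms are Euclidean for vectors and spectral for matrices unless stated otherwise.

## 4 Curvature from queried projections

### 4.1 Two coordinate systems

We may assume that $\mathcal X$ spans $\mathbb R^M$, since our bounds increase with $M$. An invertible linear change of coordinates, with the dual change of $(\mu,\Sigma)$, preserves responses and risks.

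Call the law of a random vector $z$ a *frame* if $\|z\|=1$ and $\sigma(z)\le1$ almost surely, and $\mathbb Ezz^\top=I/M$. The Kiefer–Wolfowitz theorem [18] gives a distribution on $\mathcal X$ whose second-moment matrix $V$ satisfies $\max_{x\in\mathcal X}x^\top V^{-1}x=M$. After applying $(MV)^{-1/2}$, the set $\mathcal X$ lies in the unit ball and this distribution is a frame. We call these the *initial coordinates*.

**Proposition 1 (Covariance estimation and whitening).**

(a) Given a frame and $\eta,\delta\in(0,1]$, a fixed design with $CM^2(M+\log(1/\delta))/\eta^2$ observations gives a symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|\le\eta$, with probability at least $1-\delta$.

(b) Let $r\in(0,1/2]$ and $k=1+\lceil2\log_2(1/r)\rceil$. With probability at least $0.99$, an adaptive design with $CkM^2(M+\log k)$ observations gives a matrix $H$ such that, in the initial coordinates,

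$$\Sigma+r^2I\preceq H\preceq2(\Sigma+r^2I).$$

**Proof.** See Appendix A.1.

Applying $H^{1/2}$ gives the *whitened coordinates*. If $\|x\|$ is the whitened norm and $|x|$ is the initial norm, then

$$\sigma(x)^2\le\|x\|^2\le2\sigma(x)^2+2r^2|x|^2.\tag{1}$$

The uniform law on the whitened coordinate vectors is a frame, and $\|x\|\le2$ on $\mathcal X$.

### 4.2 Gradients and the flat direction

Put $g(x)=\Sigma x/\sigma(x)$, with $g(x)=0$ when $\sigma(x)=0$. Then $\mu+cg(x)$ is a subgradient of $R$. It can be measured without bias however small $\sigma(x)$ is.

**Proposition 2 (Gradient probe).** Let $\widehat\mu$ be known, and suppose $\sigma(z)\le1$ and $|z^\top(\mu-\widehat\mu)|\le1$. For any $x$, eleven observations give a variable $\ell(x,z)$ with

$$\mathbb E\,\ell(x,z)=z^\top\big(\mu-\widehat\mu+cg(x)\big),\qquad\mathbb E\,\ell(x,z)^2\le C.$$

The same holds with $g(x)$ replaced by zero.

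**Proof.** See Appendix A.2.

Let $P_x$ be the orthogonal projection onto $x^\perp$. The next statement shows that coarse whitening reveals curvature in all directions but one.

**Proposition 3 (Transverse curvature).** Let $0<\rho\le1/2$, let (1) hold with $r=\rho^2$, and suppose $\sigma(x^\star)>2\rho$. In whitened coordinates, put $\widetilde g(x)=g(x)\mathbf 1\{\|x\|>\rho\}$. Every $x\in\mathcal X$ satisfies

$$(\mu+c\widetilde g(x))^\top(x-x^\star)=R(x)-R^\star+cB(x),$$

where $B(x)\ge0$ and $\|P_xx^\star\|^2\le4B(x)+13\rho^2$.

**Proof.** See Appendix A.3.

## 5 A decision rule for convex sets

A *run* of length $n$ starts at the point $x_1\in\mathcal X$ of least norm. Given $\lambda>0$ and $\alpha\ge0$, it sets

$$A_t=\lambda I+\alpha\sum_{s\le t}sP_{x_s},\qquad x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{t(\widehat\mu+\zeta_t)^\top x+\tfrac12\|x-x_t\|_{A_t}^2\Big\},$$

where $\|x\|_A^2=x^\top Ax$. It returns $\bar x=\sum_{t\le n}tx_t/\sum_{t\le n}t$. In each round $z_t$ is drawn from the frame, and $\zeta_t$ is formed in one of two ways.

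- A *plain run with radius $D$* uses $\alpha=0$, $\lambda=n^{3/2}M/D$ and $\zeta_t=M\ell(x_t,z_t)z_t$.
- A *curved run* uses $\lambda=n^{3/2}$ and probes $\widetilde\ell$ for $\widetilde g$. With $w_t$ a unit eigenvector for the least eigenvalue of $A_t$, it sets
$$\zeta_t=\widetilde\ell(x_t,w_t)w_t+M\widetilde\ell(x_t,z_t)(I-w_tw_t^\top)z_t.$$

Thus a curved run spends half of its probes on the least curved direction.

Put $\rho=\epsilon\sqrt M$. If $\rho\ge1/2$ or $c\le\epsilon$, the rule makes one plain run in the initial coordinates, with $\widehat\mu=0$, $D=1$ and $n=\lceil M^2/\epsilon^2\rceil$. Otherwise it proceeds as follows.

1. Whiten with $r=\rho^2$.
2. Obtain $\widehat\mu$ by averaging $100M$ responses at each whitened coordinate vector.
3. With $n=\lceil M^3+M^2/(c\epsilon)+\epsilon^{-2}\rceil$, make a plain run with $D=3\rho$ and a curved run with $\alpha=\min\{c/2,\epsilon/\rho^2\}$.
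4. Query each of the two outputs $\lceil\epsilon^{-2}\rceil$ times. Return the one with the smaller sample mean plus $c$ times sample standard deviation.

This rule has error $C\epsilon$. Running it with $\epsilon/C$ in place of $\epsilon$ makes it $\epsilon$-accurate.

## 6 Guarantees

Below, $\epsilon_0$ and $\kappa$ are small positive absolute constants, and $M_0$ is a large one.

**Theorem 1 (Convex decisions).** For all $M\ge1$, $c\in[0,1]$ and $0<\epsilon\le\epsilon_0$,

$$N_{\rm cvx}\asymp M^3\log\Big(1+\frac1{M\epsilon^2}\Big)+\frac{M^2}{\epsilon(c+\epsilon)}+\frac1{\epsilon^2}.\tag{2}$$

**Proof.** See Appendices A.4 and A.6.

At $c=0$, the order of (2) is $M^2/\epsilon^2$. At $c=1$ and large $M$, there are four regimes.

| Accuracy | Observations |
|---|---|
| $\epsilon\ge M^{-1/2}$ | $M^2/\epsilon^2$ |
| $(M\log M)^{-1}\le\epsilon\le M^{-1/2}$ | $M^3\log\big(2/(M\epsilon^2)\big)$ |
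| $M^{-2}\le\epsilon\le(M\log M)^{-1}$ | $M^2/\epsilon$ |
| $\epsilon\le M^{-2}$ | $1/\epsilon^2$ |

The first term of (2) is forced by a hidden subspace of small variance. Let $u\in\mathbb R^m$ and $W\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries. For $a>0$ and $x=(x',x'')\in\mathbb R^{2m}$, set

$$\mu^\top x=-a\,u^\top x',\qquad\sigma(x)^2=\|Wx'-x''\|^2+\epsilon^2\|x'\|^2.\tag{3}$$

Write $q_t=(p_t,r_t)$. The learner can simulate a query with $p_t=0$, so by scaling we may assume $\|p_t\|=1$. Put $v_t=\sigma(q_t)^2$ and

$$J_t=\sum_{s\le t}p_sp_s^\top/v_s.$$

Given $W$, the information collected about $u$ is $a^2J_n$.

**Proposition 4 (Growth of information).** For $m\ge3$, every adaptive design in model (3), and every $\beta>0$,

$$\mathbb E\log\det\Big(I+\frac{\beta J_n}{m^2}\Big)\le m\log2+\frac{(2+\beta)n}{(m-2)^2}.$$

**Proof.** See Appendix A.5.

Without convexity, a decision can cost as much as all the risk values. For finite $\mathcal X$, the *margin* is the gap between the two smallest risks.

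**Theorem 2 (Arbitrary decisions).**

(a) For all $M\ge1$ and $0<\epsilon\le\epsilon_0c$,
$$N_{\rm all}\asymp(M^2+c^2M^3)/\epsilon^2.$$
A budget of this order also estimates $R$ uniformly on $\mathcal X$ to accuracy $\epsilon$.

(b) Let $M\ge M_0$, $M^9\le K\le e^{\kappa M}$ and $0<\Delta\le\kappa c\sqrt{(\log K)/M}$. There is a set of $K$ unit vectors with the following property. If a rule finds the minimizer with probability at least $3/4$ whenever $\mu=0$, $I/2\preceq\Sigma\preceq I$ and the margin is at least $\Delta$, then its budget satisfies
$$n\gtrsim c^2M^2(\log K)/\Delta^2.$$

**Proof.** See Appendix A.7.

Without adaptivity, convexity gives no minimax saving.

**Theorem 3 (Fixed designs).** For $M\ge M_0$ and $0<\epsilon\le\epsilon_0c$,

$$N^{\rm fix}_{\rm cvx}\asymp N^{\rm fix}_{\rm all}\asymp\frac{M^2}{\epsilon^2}+\frac{c^4M^3}{\epsilon^4}.$$

**Proof.** See Appendix A.8.

## 7 Discussion and limitations

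The distinction in [1] between determining a decision and recovering all risks has a sharp statistical counterpart. At $c=1$ and $\epsilon\le M^{-2}$, allowing randomized decisions reduces the minimax budget by a factor of order $M^3$. Adaptivity reduces the convex budget by a factor of order $M^3/\epsilon^2$. Adding the robustness penalty reduces it by a factor of order $M^2$.

These are worst-case statements over decision sets, at constant confidence and with a known scale. They do not give instance-optimal stopping times or the optimal dependence on $\delta$. Restricted query sets inherit the lower bounds but may cost more, or may force abstention as in [1].

We have not optimized computation. In particular, Proposition 1 uses an exponentially large net. The unbiased probe in Proposition 2 relies on Gaussian replication.

## Appendix A: Proofs of Main Statements

The history $\mathcal H_t$ includes the rule's random seed. Terms $o(1)$ vanish as the dimension grows, uniformly in the rule and the other parameters. Unused coordinates in a lower-bound construction have zero mean and variance.

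### A.1 Proof of Proposition 1

For two responses $y,y'$ at $q$, put $S(q)=(y-y')^2/2$. Then $\mathbb ES(q)=\sigma(q)^2$ and $\mathbb ES(q)^2=3\sigma(q)^4$. Hence $b(q,q')=[S(q+q')-S(q-q')]/4$ satisfies

$$\mathbb E\,b(q,q')=q^\top\Sigma q',\qquad\mathbb E\,b(q,q')^2\le C\big(\sigma(q)^4+\sigma(q')^4\big).\tag{4}$$

(a) Draw $z,z'$ independently from the frame, and put $Y=M^2b(z,z')zz'^\top$. For a unit vector $x$, the variable $x^\top Yx$ has mean $x^\top\Sigma x$ and second moment at most $CM^2$.

Take $C(M+\log(1/\delta))$ blocks, each containing $CM^2/\eta^2$ copies of $Y$. Fix a $1/4$-net of the unit sphere with at most $9^M$ points. By Chebyshev's and Hoeffding's inequalities and a union bound, with probability at least $1-\delta$ the median of the block means of $x^\top Yx$ has error at most $\eta/4$ at every net point.

Choose a symmetric $\widehat\Sigma$ that matches all these medians within $\eta/4$. One exists on the stated event, since $\Sigma$ qualifies. Then $|x^\top(\widehat\Sigma-\Sigma)x|\le\eta/2$ on the net, so $\|\widehat\Sigma-\Sigma\|\le\eta$.

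(b) We maintain $\Sigma+sI\preceq H\preceq2(\Sigma+sI)$. For $s=1$, apply (a) with $\eta=1/2$ and take $H=\widehat\Sigma+\frac32I$.

To pass to $s'\in[s/2,s]$, apply (a) with $\eta=1/8$ in the coordinates whitened by $H$. In the initial coordinates this gives $-H/8\preceq\widehat\Sigma-\Sigma\preceq H/8$. Then $H'=\widehat\Sigma+H/8+s'I$ satisfies

$$\Sigma+s'I\preceq H'\preceq\Sigma+s'I+\tfrac12(\Sigma+sI)\preceq2(\Sigma+s'I).$$

After $k$ stages we reach $s=r^2$. Give each stage failure probability $0.01/k$. If a step cannot be carried out, the rule returns unresolved. ∎

### A.2 Proof of Proposition 2

Let $T$ be the centered sum of squares of six responses at $x$, so that $T\sim\sigma(x)^2\chi_5^2$. Put $w=T^{-1/2}/\mathbb E[(\chi_5^2)^{-1/2}]$, with $w=0$ if $T=0$. If $\sigma(x)>0$, then $\mathbb Ew=1/\sigma(x)$. Also $\mathbb E(w\sigma(x))^4\le C$, because $\mathbb E(\chi_5^2)^{-2}=1/3$.

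Take a fresh response $y$ at $z$ and four further responses, and set

$$\ell(x,z)=y-\widehat\mu^\top z+c\,b(wx,z).$$

Both claims follow from (4) by conditioning on $w$. Omitting the last term replaces $g(x)$ by zero. ∎

### A.3 Proof of Proposition 3

Write $\sigma^\star=\sigma(x^\star)\le1$.

If $\|x\|\le\rho$, the identity holds with $B(x)=\sigma^\star-\sigma(x)\ge\sigma^\star/2$. By (1),

$$\|P_xx^\star\|^2\le2\sigma^\star+2\rho^4\le4B(x)+2\rho^4.$$

If $\|x\|>\rho$, the identity holds with $B(x)=\sigma^\star-g(x)^\top x^\star$, which is nonnegative by Cauchy–Schwarz. By (1), $2\sigma(x)^2\ge\rho^2-2\rho^4\ge\rho^2/2$. Thus $\tau=\sigma^\star/\sigma(x)\le2/\rho$. Expanding the square gives

$$\sigma(x^\star-\tau x)^2=2\sigma^\star B(x)\le2B(x).$$

Since $|x^\star-\tau x|\le1+2/\rho$, another use of (1) gives

$$\|P_xx^\star\|^2\le\|x^\star-\tau x\|^2\le4B(x)+2\rho^4(1+2/\rho)^2\le4B(x)+13\rho^2.\qquad∎$$

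### A.4 Proof of Theorem 1: upper bound

When steps 1 and 2 are used, condition on (1) and on $\|\widehat\mu-\mu\|\le1$. By Proposition 1 and Markov's inequality, these hold with probability at least $0.98$. In either branch of the rule, Proposition 2 then applies to all probes, and $|\widehat\mu^\top x|\le3$ on $\mathcal X$.

**A common inequality.** Put $G_t=\widehat\mu+\zeta_t$. Optimality of $x_{t+1}$ gives

$$tG_t^\top(x_{t+1}-x^\star)\le\tfrac12\|x_t-x^\star\|_{A_t}^2-\tfrac12\|x_{t+1}-x^\star\|_{A_t}^2-\tfrac12\|x_t-x_{t+1}\|_{A_t}^2.$$

Add $tG_t^\top(x_t-x_{t+1})$ to both sides and apply Young's inequality to its $\zeta_t$ part. Its $\widehat\mu$ part sums to $\sum_t\widehat\mu^\top(x_t-x_{n+1})\le6n$. Since $A_t-A_{t-1}=\alpha tP_{x_t}$ and $P_{x_t}x_t=0$, summing over $t\le n$ yields

$$\sum_tt\Big[G_t^\top(x_t-x^\star)-\frac\alpha2\|P_{x_t}x^\star\|^2\Big]\le\frac\lambda2\|x^\star\|^2+\sum_t\frac{t^2}2\|\zeta_t\|^2_{A_t^{-1}}+6n.\tag{5}$$

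Here we used $\|x_1-x^\star\|\le\|x^\star\|$, which holds because $x_1$ is the projection of zero onto $\mathcal X$.

**Plain runs.** The conditional mean of $G_t$ is a subgradient of $R$ at $x_t$, and $\mathbb E\|\zeta_t\|^2\le CM^2$. If $\|x^\star\|\le D$, then (5) and convexity give

$$\mathbb ER(\bar x)-R^\star\lesssim DM/\sqrt n+1/n.$$

This is $O(\epsilon)$ in the first branch. In the second branch, suppose $\sigma(x^\star)\le2\rho$. Then $\|x^\star\|\le3\rho$ by (1), and $n\ge M^3$ again gives $O(\epsilon)$.

**The curved run.** Suppose instead that $\sigma(x^\star)>2\rho$. The conditional mean of $G_t$ is $\mu+c\widetilde g(x_t)$. By Proposition 3 and $\alpha\le c/2$, the bracket in (5) has conditional mean at least $R(x_t)-R^\star-7\alpha\rho^2$.

Put $s_t=t(t+1)/2$. The matrix $\sum_{s\le t}s(I-P_{x_s})$ is positive semidefinite with trace at most $s_t$. Its second largest eigenvalue is therefore at most $s_t/2$. It follows that $A_t\succeq(\alpha t^2/4)I$ on the invariant subspace $w_t^\perp$. Hence

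$$\mathbb E\|\zeta_t\|^2_{A_t^{-1}}\lesssim\frac1\lambda+\frac{M^2}{\alpha t^2}.$$

Substituting in (5) and using $1/\alpha\le2/c+M\epsilon$, we obtain

$$\mathbb ER(\bar x)-R^\star\lesssim\frac1{\sqrt n}+\frac{M^2}{\alpha n}+\alpha\rho^2\lesssim\epsilon.$$

**Selection and budget.** One of the two runs has expected excess risk $O(\epsilon)$. Both estimates in step 4 have expected absolute error $O(\epsilon)$. Markov's inequality therefore gives excess risk at most $C\epsilon$ with overall probability at least $3/4$. The same holds in the first branch.

In the first branch, (2) has order $M^2/\epsilon^2$, which is the budget used. In the second, the number of whitening stages satisfies $k\lesssim\log(1+\rho^{-2})$ and $k\log k\lesssim1/\epsilon$. Since also $c>\epsilon$, every step costs at most a constant times (2). Replacing $\epsilon$ by $\epsilon/C$ changes (2) by at most a constant factor. ∎

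### A.5 Proof of Proposition 4

Put $d_t=Wp_t-r_t$, so that $v_t=\|d_t\|^2+\epsilon^2$. Let $Z_t=(y_t+au^\top p_t)/\sqrt{v_t}$. The gradient in $W$ of the log posterior density of $(u,W)$ given $\mathcal H_t$ is

$$S_t=-mW+\sum_{s\le t}(Z_s^2-1)\frac{d_sp_s^\top}{v_s}.$$

Define

$$F_t=\mathbb E[S_t^\top S_t\mid\mathcal H_t],\qquad K_t=m^2I+F_t+\beta\,\mathbb E[J_t\mid\mathcal H_t],\qquad\omega_t=\mathbb E[v_t^{-1}\mid\mathcal H_{t-1}].$$

Then $F_0=m^2I$ and $K_0=2m^2I$. Given $(u,W,\mathcal H_{t-1})$, the variable $Z_t^2-1$ has mean zero and variance two. Since $\|d_t\|^2\le v_t$,

$$\mathbb E[K_t\mid\mathcal H_{t-1}]\preceq K_{t-1}+(2+\beta)\omega_tp_tp_t^\top.\tag{6}$$

We next bound $\omega_t$. Fix the history through time $t-1$ and a vector $z$ with $p_t^\top z>0$. The vector field $W\mapsto d_tz^\top/v_t$ has divergence

$$(p_t^\top z)\Big(\frac m{v_t}-\frac{2\|d_t\|^2}{v_t^2}\Big)\ge\frac{(m-2)p_t^\top z}{v_t}.$$

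Integrate by parts against the posterior. This is valid because the prior is Gaussian, while the field, the likelihood and their first derivatives in $W$ are bounded, as $v_s\ge\epsilon^2$. Cauchy–Schwarz then gives

$$(m-2)(p_t^\top z)\omega_t\le-\mathbb E\Big[\frac{d_t^\top S_{t-1}z}{v_t}\,\Big|\,\mathcal H_{t-1}\Big]\le\sqrt{\omega_t\,z^\top F_{t-1}z}.\tag{7}$$

Choose $z=K_{t-1}^{-1}p_t$ and use $F_{t-1}\preceq K_{t-1}$. Then

$$\omega_t\,p_t^\top K_{t-1}^{-1}p_t\le(m-2)^{-2}.$$

Concavity of $\log\det$, (6) and the matrix determinant lemma now give

$$\mathbb E[\log\det K_t\mid\mathcal H_{t-1}]\le\log\det K_{t-1}+\frac{2+\beta}{(m-2)^2}.$$

Sum over $t$. The claim follows from $K_n\succeq m^2I+\beta\,\mathbb E[J_n\mid\mathcal H_n]$ and Jensen's inequality. ∎

### A.6 Proof of Theorem 1: lower bound

**The third term.** Take $\mathcal X=[0,1]$, $\Sigma=1/4$ and $\mu=-c/2\pm3\epsilon$. Then $R(x)=\pm3\epsilon x$, and the two sets of $\epsilon$-optimal decisions are disjoint. One observation has relative entropy at most $72\epsilon^2$. Pinsker's inequality gives $n\ge1/(144\epsilon^2)$.

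This settles bounded $M$. For large $M$, put $m=\lfloor M/2\rfloor$ and use the following lemma.

**Lemma 1.** Let $u\sim\mathcal N(0,I_m/m)$ be independent of a nuisance variable $W$. Suppose that, given $(u,W,\mathcal H_{t-1})$, the response is $\mathcal N(-ap_t^\top u,v_t)$. Assume that $p_t$ is determined by the past, and $v_t>0$ by the past and $W$. Put $J_n=\sum_tp_tp_t^\top/v_t$.

Suppose that, with probability at least $1/2$, at least $m/2$ eigenvalues of $a^2J_n$ are at most $44m$. Then every estimate with $\|\widehat u\|\le1$ satisfies

$$\Pr\big(u^\top\widehat u\ge\|u\|-1/400\big)\le\tfrac12+o(1).\tag{8}$$

*Proof.* Given $W$ and $\mathcal H_n$, the vector $u$ is Gaussian with precision $mI+a^2J_n$. On the assumed event, at least $m/2$ of its principal variances are at least $1/(45m)$. By Anderson's inequality, the conditional probability of $\|u-\widehat u\|^2\le1/180$ is then at most $\Pr(\chi^2_{\lceil m/2\rceil}\le m/4)=o(1)$.

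The event in (8) implies $\|u-\widehat u\|^2\le(\|u\|-1)^2+1/200$. Finally, $\|u\|\to1$ in probability. ∎

**The second term.** Put $b=\frac12\sqrt{\epsilon/(c+\epsilon)}$ and $a=500\epsilon/b$. Take

$$\mathcal X=\{(z,\tfrac12):z\in\mathbb R^m,\ \|z\|\le b\},\qquad\Sigma=I,\qquad\mu=(-au,0).$$

This model lies in $\Theta(\mathcal X)$ with probability $1-o(1)$. The penalty $c\sigma$ varies over $\mathcal X$ by at most $cb^2\le\epsilon/4$. An $\epsilon$-optimal output therefore makes $\widehat u=\widehat z/b$ satisfy the event in (8).

Here $\operatorname{tr}J_n\le n$. If $n\le m^2/a^2$, at least half the eigenvalues of $a^2J_n$ are at most $2m$, and Lemma 1 contradicts accuracy. Thus $n\gtrsim M^2/(\epsilon(c+\epsilon))$.

**The first term.** Use (3) with $a=4000\epsilon$ and

$$\mathcal X=\{(x',x''):\|x'\|\le1/8,\ \|x''\|\le3/8\}.$$

With probability $1-o(1)$ we have $\|W\|\le3$ and $\|u\|\le2$, and the model then lies in $\Theta(\mathcal X)$. The decision $x'=u/(8\|u\|)$, $x''=Wx'$ shows that $R^\star\le(-a\|u\|+\epsilon)/8$. Since $R(x)\ge-au^\top x'$, an $\epsilon$-optimal output makes $\widehat u=8\widehat x'$ satisfy the event in (8).

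Set $\beta=\max\{1,ma^2\}$ and $h=\beta/(ma^2)\ge1$. Suppose that

$$n\le\frac{m(m-2)^2}{12\beta}(1+\log h).\tag{9}$$

By Proposition 4 and Markov's inequality, with probability at least $1/2$,

$$\log\det(I+ha^2J_n/m)\le2m\log2+\frac m2(1+\log h)=\frac m2\log(16eh).$$

Since $16e<44$, fewer than $m/2$ eigenvalues of $a^2J_n$ then exceed $44m$. Lemma 1 contradicts accuracy, so (9) must fail. Finally,

$$\frac{1+\log h}{\beta}\ge\log\Big(1+\frac1{ma^2}\Big)\gtrsim\log\Big(1+\frac1{M\epsilon^2}\Big).$$

The largest of the three lower bounds has the order of (2). ∎

### A.7 Proof of Theorem 2

**Upper bound.** Put $\eta=\epsilon/c$. Whiten with $r=\eta$, and then apply Proposition 1(a) with accuracy $\eta$. This costs $O(M^3/\eta^2)$ observations. By (1), on $\mathcal X$,

$$|x^\top\widehat\Sigma x-\sigma(x)^2|\le2\eta(\sigma(x)^2+\eta^2).$$

Considering $\sigma(x)\ge\eta$ and $\sigma(x)<\eta$ separately gives $|\sqrt{(x^\top\widehat\Sigma x)_+}-\sigma(x)|\le4\eta$. Sampling each whitened coordinate $CM/\epsilon^2$ times gives $\|\widehat\mu-\mu\|\le\epsilon$. With probability at least $0.9$, all risks are thus estimated within $O(\epsilon)$. Rescale $\epsilon$ and minimize the estimate.

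The lower bound uses two lemmas. The first converts additive Gaussian observations into projection observations exactly.

**Lemma 2.** There are absolute constants $B_0,C_0\ge1$ and a procedure with the following properties. For every $s\in\mathbb R$, it uses on average at most $C_0$ independent $\mathcal N(s,1)$ inputs, without knowing $s$. If $|s|\le1$, its output has law $\mathcal N(0,\frac34+\frac s{4B_0})$.

*Proof.* Choose a smooth odd $2\pi$-periodic $f$ with $f(s)=s$ on $[-1,1]$. Write $f(s)=\sum_{k\ge1}b_k\sin(ks)$, where $\sum k^2|b_k|<\infty$. Put $B_0=\sqrt e\sum|b_k|$.

Draw $k$ with probability proportional to $|b_k|$, and let $\bar Y$ be the mean of $k^2$ inputs. Then $U=\operatorname{sgn}(b_k)\sin(k\bar Y)$ lies in $[-1,1]$ and has mean $f(s)/B_0$. A coin with conditional head probability $(1+U)/2$ therefore has head probability $p=(1+f(s)/B_0)/2$. Its expected cost is an absolute constant.

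Toss $j$ such coins, where $j\ge0$ is drawn with probability $2^{-j-1}$. One plus the number of heads is geometric with mean $1+p$. The sum $E$ of that many independent standard exponentials is exponential with mean $1+p$. For an independent uniform angle $\vartheta$, the variable $\sqrt E\cos\vartheta$ has law $\mathcal N(0,(1+p)/2)$. ∎

Give the symmetric matrices the Frobenius inner product, and write $\phi_x=xx^\top$.

**Lemma 3.** If $\kappa$ is small, $M$ is large and $K\le e^{\kappa M}$, there are $K$ unit vectors with two properties.

1. Distinct vectors satisfy $|x^\top x'|\le1/2$.
2. For every operator $0\preceq\Pi\preceq I$ on the symmetric matrices with $\operatorname{tr}\Pi\le\kappa M^2$, at most $M^4$ of the vectors have $\langle\phi_x,\Pi\phi_x\rangle>2^{-7}$.

*Proof.* Draw the vectors independently and uniformly. Property 1 fails with probability at most $2K^2e^{-M/8}=o(1)$.

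The operator $\mathbb E\,\phi_x\otimes\phi_x$ has eigenvalue $1/M$ on the identity and $2/(M(M+2))$ on traceless matrices. For a fixed admissible $\Pi$, therefore, $\mathbb E\langle\phi_x,\Pi\phi_x\rangle\le1/M+2\kappa\le2^{-10}$. The function $x\mapsto\|\Pi^{1/2}\phi_x\|_F$ is 2-Lipschitz on the sphere. Lévy's concentration inequality gives

$$\Pr(\langle\phi_x,\Pi\phi_x\rangle>2^{-8})\le e^{-\kappa_1M}$$

for an absolute $\kappa_1>0$. Take $\kappa\le\kappa_1/2$. The probability that at least $M^4$ vectors exceed $2^{-8}$ is at most $(Ke^{-\kappa_1M})^{M^4}\le e^{-\kappa_1M^5/2}$.

The set of admissible operators has a $2^{-8}$-net in operator norm with at most $513^{M^4}$ members. A union bound over this net proves property 2. ∎

**The hard family.** Let $\mathcal X$ be the set in Lemma 3. Put $h=\sqrt{(\log K)/M}$ and $\gamma=4B_0\Delta/(ch)$. For small $\kappa$, we have $h\le1/8$ and $\gamma\le1/3$.

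Let $W$ be a symmetric matrix with independent $\mathcal N(0,1/M)$ coordinates in a Frobenius-orthonormal basis. Under $\mathbb P_0$ set $V=W$. Under $\mathbb P_x$, for $x\in\mathcal X$, set $V=W-8h\phi_x$. Consider

$$\mu=0,\qquad\Sigma=\tfrac34I+\frac\gamma{4B_0}V.$$

With probability $1-o(1)$, we have $\|W\|\le2$ and $\max_{x'\in\mathcal X}|x'^\top Wx'|\le2h$. On this event $\gamma\|V\|\le1$, so $I/2\preceq\Sigma\preceq I$. Under $\mathbb P_x$ we also have $x^\top Vx\le-6h$, while $x'^\top Vx'\ge-4h$ for $x'\ne x$. Thus $x$ is optimal with margin at least $c\gamma h/(4B_0)=\Delta$.

By Lemma 2, a rule with budget $n$ can be simulated using an oracle that returns $\mathcal N(\gamma q^\top Vq,1)$ at a unit vector $q$. Stop or pad the simulation at $N=\lceil10C_0n\rceil$ calls. By Markov's inequality, the resulting rule satisfies

$$\mathbb P_x(\widehat x=x)\ge\tfrac34-\tfrac1{10}-o(1)\quad\text{for every }x.\tag{10}$$

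**A stopped likelihood ratio.** Suppose $N\le\kappa M^3/\gamma^2$. Now let $q_t$ and $\mathcal H_t$ refer to the oracle calls. Under $\mathbb P_0$, the posterior of $V$ is Gaussian with covariance $(I-\Pi_t)/M$, where

$$\Pi_t=I-\Big(I+\frac{\gamma^2}M\sum_{s\le t}\phi_{q_s}\otimes\phi_{q_s}\Big)^{-1}.$$

These operators increase with $t$, lie between $0$ and $I$, and have trace at most $\gamma^2N/M\le\kappa M^2$.

Fix $x$ and put $\pi_t=\langle\phi_x,\Pi_t\phi_x\rangle$. This is determined by $\mathcal H_{t-1}$, so $T_x=\max\{t\le N:\pi_t\le2^{-7}\}$ is a stopping time. The event

$$E_x=\{T_x<N\}\cup\{T_x=N,\ \widehat x=x\}$$

belongs to $\mathcal H_{T_x}$ and contains $\{\widehat x=x\}$. Lemma 3 gives $\sum_x\mathbf 1_{E_x}\le M^4+1$.

Let $m_t=\mathbb E_0[x^\top Vx\mid\mathcal H_t]$. For each $\lambda$, the process

$$L_t(\lambda)=\mathbb E_0\big[e^{-\lambda Mx^\top Vx-\lambda^2M/2}\mid\mathcal H_t\big]=e^{-\lambda Mm_t-\lambda^2M\pi_t/2}$$

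is a martingale with mean one. Moreover, $L_t(8h)$ is the likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ on $\mathcal H_t$. Since $L_t(\lambda)^2=L_t(2\lambda)e^{\lambda^2M\pi_t}$, optional stopping gives

$$\mathbb E_0L_{T_x}(8h)^2\le e^{64h^2M/128}=\sqrt K.$$

Two applications of Cauchy–Schwarz yield

$$\frac1K\sum_x\mathbb P_x(\widehat x=x)\le\frac{K^{1/4}}K\sum_x\sqrt{\mathbb P_0(E_x)}\le\frac{\sqrt{M^4+1}}{K^{1/4}}=o(1).$$

This contradicts (10). Hence $n\gtrsim M^3/\gamma^2\asymp c^2M^2(\log K)/\Delta^2$, which proves (b).

**Completion of (a).** Taking $K=\lfloor e^{\kappa M}\rfloor$ and $\Delta=2\epsilon$ gives the term $c^2M^3/\epsilon^2$. For the other term, take the unit sphere in $\mathbb R^m$ with $m=M$, $\Sigma=I$ and $\mu=-400\epsilon u$. An $\epsilon$-optimal output satisfies the event in (8), and $\operatorname{tr}J_n\le n$. Lemma 1 gives $n\gtrsim M^2/\epsilon^2$. The two-point bound in A.6 covers bounded $M$. ∎

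### A.8 Proof of Theorem 3

**Upper bound.** Work in the initial coordinates. For a response $y$ at a frame vector $z$, the vector $Myz$ has mean $\mu$ and mean squared norm at most $2M^2$. Thus $CM^2/\epsilon^2$ observations estimate $\mu$ within $\epsilon$. Proposition 1(a) with accuracy $(\epsilon/c)^2$ estimates $c\sigma(x)$ within $\epsilon$ for every $x\in\mathcal X$, using $Cc^4M^3/\epsilon^4$ observations. Both designs are fixed, and together they succeed with probability at least $0.9$. Rescale $\epsilon$ and minimize the estimated risk.

**The term $M^2/\epsilon^2$.** Use the last construction in A.6. Each query is now independent of $W$. Applying (7) to the prior, with $z=p_t$, gives $\mathbb Ev_t^{-1}\le m^2/(m-2)^2\le2$. Hence $\operatorname{tr}J_n\le4n$ with probability at least $1/2$. Lemma 1 forces $n>m^2/a^2$.

**The term $c^4M^3/\epsilon^4$.** Put $m=\lfloor M/12\rfloor$ and $\eta=50\epsilon/c\le1/2$. Let $\mathcal X$ be the unit ball of $\mathbb R^{6\times2m}$, using the Frobenius norm throughout this argument. Draw independent uniform unit vectors $w\in\mathbb R^6$ and $u',u\in\mathbb R^m$. Define

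$$e=w(u',0)^\top,\qquad f=w(0,u)^\top,\qquad Px=ww^\top x,$$

and write $x_e=\langle x,e\rangle$ and $x_f=\langle x,f\rangle$. Take

$$\mu=-c\eta e,\qquad\sigma(x)^2=\|x-Px\|^2+\eta^2\big(\|Px\|^2-x_ex_f\big).$$

This model lies in $\Theta(\mathcal X)$, because $|x_ex_f|\le\|Px\|^2/2$. Since $\sigma(x)\ge\eta|x_e-x_f/2|$, we have $R(x)\ge-c\eta x_f/2$. The decision $(2e+f)/\sqrt5$ has risk $c\eta(\sqrt3-2)/\sqrt5<-0.119c\eta$. Every $\epsilon$-optimal output therefore has $\widehat x_f\ge0.19$.

Let $\mathbb P$ be the joint law of the parameters and the transcript. Let $\mathbb Q$ be the same law with the term $x_ex_f$ deleted from the variance. Under $\mathbb Q$, the vector $u$ is independent of $(w,\widehat x)$. The spherical cap bound gives $\mathbb Q(\widehat x_f\ge0.19)\le\exp(-0.018m)$. Accuracy and data processing then imply

$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\ge\tfrac34(0.018m)-\log2\gtrsim m.\tag{11}$$

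For a fixed unit query $q$, let $v_0=\|q-Pq\|^2+\eta^2\|Pq\|^2$ and $t=\eta^2q_eq_f/v_0$. Then $|t|\le1/2$. Given the parameters, the relative entropy of this response is $\frac12(-t-\log(1-t))\le t^2$.

We have $\mathbb E[q_e^2q_f^2\mid w]\le m^{-2}$ and $v_0\ge1-w^\top qq^\top w$. The $6\times6$ matrix $qq^\top$ is positive semidefinite with trace one. Convexity and rotational invariance give

$$\mathbb Ev_0^{-2}\le\mathbb E(1-w_1^2)^{-2}=8/3,$$

because $1-w_1^2$ has law $\operatorname{Beta}(5/2,1/2)$.

The queries are independent of the parameters, so $\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le3n\eta^4/m^2$. Together with (11), this gives $n\gtrsim m^3/\eta^4$. ∎
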